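# The price of not knowing the direction in one-sample location tests for high-dimensional data

Claude

*Autonomous unpublished manuscript*

*The best weight for combining Hotelling's and Dempster's statistics depends on the unknown direction of the mean vector. We determine what this ignorance costs, in every dimension and for every nonsingular covariance matrix. The benchmark is the number $N$ of normal observations needed by an orthogonally invariant test designed for the true alternative. We define an explicit number $d(N)$ of eigenvalue clusters that $N$ observations can resolve. Up to constant rescaling of $N$, a sample of size $Nd(N)^{1/4}$ is necessary and sufficient for one test to match the benchmark in all directions. The necessity holds even when the covariance matrix is known. The sufficiency is achieved by a test that knows neither the covariance matrix nor $N$, and that needs only a variance bound for quadratic forms in place of normality. For normal populations and tests based on a single quadratic form in the sample mean, which include all weighted averages, the corresponding size is $Nd(N)^{1/2}$. The results are nonasymptotic. They concern sample size only, and computational efficiency is not claimed.*

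## 1. Introduction

Suppose that $x_1,\dots,x_M$ are independent observations from a $p$-dimensional population with unknown mean $\mu$ and unknown covariance matrix $\Sigma>0$. We test
$$H_0:\mu=0\quad\text{vs.}\quad H_1:\mu\ne0 .$$
Let $\bar x$ and $S$ be the sample mean and covariance matrix. The two classical statistics are Hotelling's $M\bar x'S^{-1}\bar x$ and the statistic $M\bar x'\bar x/\operatorname{tr}S$ of Dempster (1958, 1960).

Which of them is better depends on the position of $\mu$ relative to the eigenvectors of $\Sigma$. Hyodo and Nishiyama (2014) therefore proposed a weighted average. Since the best weight depends on $\mu$, they optimized it on the set where the two tests have equal local power.

The same obstacle appears for the ridge tests of Chen et al. (2011) and their successors. Li et al. (2020) tuned the ridge parameter to a prior on $\mu$ and took a maximum over several priors. Robinson and Latimer (2025) found the best nonlinear shrinkage for a given prior. Feng et al. (2026) extended ridge tests to elliptical populations. These studies compare tests within a given family, as $p$ and $M$ grow proportionally. They leave open how much power every test must lose because the direction is unknown, and whether averaging is the right remedy.

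To make these questions precise, fix $0<\alpha<\beta<1$. Call a test *invariant* if it is unchanged when all observations are multiplied by the same orthogonal matrix. For $\mu\neq0$, let $N^*(\mu,\Sigma)$ be the least sample size at which some invariant test has size at most $\alpha$ at $\mathcal N_p(0,\Sigma)$ and power at least $\beta$ at $\mathcal N_p(\mu,\Sigma)$. This test may be designed for $(\mu,\Sigma)$. It is thus at least as good as the best weight, the best ridge parameter and the best shrinkage function.

We show that the sample size needed to detect all $\mu$ with $N^*(\mu,\Sigma)\le N$ is, up to constant rescaling of $N$,
$$N\,d(N)^{1/4}\ \text{ for arbitrary tests},\qquad N\,d(N)^{1/2}\ \text{ for weighted averaging}.$$
Here $d(N)$ is an explicit function of the eigenvalues of $\Sigma$. One test attains the first bound for all $\Sigma$ simultaneously, also for a large class of nonnormal populations. No relation between $p$ and $M$, and no bound on the condition number, is assumed.

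Several ideas come from earlier work.

- Comparison with a tailored symmetric test was introduced for discrete distributions by Acharya et al. (2012); see also Valiant and Valiant (2017).
- Fourth-root rates and the sparse priors behind them are classical in Gaussian sequence models (Baraud, 2002; Ingster and Suslina, 2003; Wei et al., 2019).
- The function $b$ in Section 2 appears in the analysis of the Marčenko–Pastur equation by Silverstein and Choi (1995).
- Our estimators are related to the unbiased spectral moments of Kong and Valiant (2017), to finite free convolution (Marcus et al., 2022), and to the expansion of characteristic polynomials in Bordenave et al. (2022).
- We bound eigenvectors through resolvents, as in Erdős et al. (2009). Asymptotic results on eigenvector overlaps are given by Anderson (1963), Ledoit and Péché (2011) and Lin and Pan (2024). We need bounds for arbitrary spectra and prove them directly.

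Section 2 constructs the test and states the results. Section 3 evaluates them for specific covariance structures, and Section 4 concludes. All proofs are in the appendix.

## 2. Description of the adaptive test statistic and its properties

We assume the following for a fixed $K\ge2$.

**(A)** $x_i=\mu+\Sigma^{1/2}z_i$, where $\mathrm Ez_i=0$, $\mathrm Ez_iz_i'=I_p$, and $\operatorname{Var}(z_i'Qz_i)\le K\operatorname{tr}Q^2$ for every symmetric $Q$.

Normal populations satisfy (A) with $K=2$. Vectors $z_i$ with independent components and bounded fourth moments also satisfy it. The letters $c,C$ denote positive constants that depend at most on $K,\alpha,\beta$. In the lemmas they depend at most on $K$.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$, and let $\mu_j$ be the coordinates of $\mu$ in an eigenbasis. Put
$$b(u)=\sum_{k=1}^p\frac{\lambda_k^2}{|u-\lambda_k|^2},\qquad \bar b(u)=b(u)+b(-u),\qquad u\in\mathbb C .$$
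For $t\ge1$, define $\eta_j(t)>0$ by $b(\lambda_j+i\eta_j(t))=t$. This is the accuracy with which $t$ observations resolve the spectrum near $\lambda_j$. Define
$$d(t)=\text{the largest number of disjoint intervals among }[\lambda_j-\eta_j(t),\lambda_j+\eta_j(t)],\ j\le p,$$
$$I(t)=t\sum_{j,k}\frac{\mu_j^2\mu_k^2}{(\lambda_j-\lambda_k)^2+\eta_j(t)^2+\eta_k(t)^2}.$$
Both functions are nondecreasing.

**Bands and frames.** Let $r_t(x)$ be the distance from $x\in\mathbb R$ to $\Omega_t=\{u:b(u)\le t\}$. The *bands at level $t$* are formed as follows. Among the unassigned eigenvalues, choose one, $x_B$, with the largest value $r_B=r_t(x_B)$. Let $B$ consist of the unassigned $j$ with $|\lambda_j-x_B|\le r_B/2$, and repeat.

A *$t$-frame* is a family of $m$ points $u_B=x_B+ir_B$, with $x_B,r_B>0$, that has three properties.

- **(F1)** The numbers $m$, $b(u_B)$ and $(x_B/r_B)^2$ are at most $2000t$.
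- **(F2)** The intervals $[x_B-r_B/4,x_B+r_B/4]$ are disjoint, and $|r_B-r_{B'}|\le|x_B-x_{B'}|$.
- **(F3)** Each $j$ can be assigned to a $B$ with $|\lambda_j-x_B|\le\frac56r_B$ and $r_B\le\frac52\eta_j(t)$.

The bands at level $t$ give a $t$-frame (Lemma A.1).

**Estimators.** Call a normalized difference $(x_i-x_{i'})/\sqrt2$ a *null vector*. From disjoint parts of the sample, form null vectors $\xi_a^+,\xi_a^-$ for $a\le n$. Form also two vectors $y_1,y_2$, each $\sqrt n$ times a mean of $n$ observations, so that their mean is $\theta=\sqrt n\mu$. Put $G_{aa'}=\xi_a^{+\prime}\xi_{a'}^+-\xi_a^{-\prime}\xi_{a'}^-$. With $R$ running over subsets of $\{1,\dots,n\}$, define
$$\hat F(u)=\sum_R\frac{(n-|R|)!}{n!\,(-u)^{|R|}}\det G_{RR},$$
$$\hat H(u)=\sum_{|R|<n}\frac{(n-|R|)!}{n!\,(-u)^{|R|+1}}\det\begin{pmatrix}y_1'y_2&(y_1'\xi_a^+)_{a\in R}\\(\xi_a^{+\prime}y_2)_{a\in R}&G_{RR}\end{pmatrix}.$$
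These statistics are invariant. They estimate $F(u)$ and $F(u)g(u)$, where
$$F(u)=\prod_j\Bigl(1-\frac{\lambda_j^2}{u^2}\Bigr),\qquad g(u)=\sum_j\frac{\theta_j^2}{\lambda_j-u}.$$
Given a frame and an independent copy $\check F$ of $\hat F$, put
$$U_B=\frac{\hat H(u_B)\overline{\check F(u_B)}}{|F(u_B)|^2},\qquad V=\operatorname{Im}U,\qquad g_B=g(u_B),\qquad\gamma=(\operatorname{Im}g_B)_B. \tag{2.1}$$

**Lemma 2.1.** *Assume (A) and $1\le t\le cn$.*

*(i) If $u\neq0$ and $\bar b(u)\le t$, then $\mathrm E|\hat F(u)/F(u)-1|^2\le Ct/n$.*

*(ii) For a $t$-frame, let $\Gamma=\mathrm E(V-\gamma)(V-\gamma)'$ and*
$$v_B=t+\sqrt t\,\gamma_B+|g_B|+\tfrac tn|g_B|^2,\qquad v_0=\tfrac tn\|\gamma\|^2 .$$
*Then*
$$\mathrm E|U_B-g_B|^2\le C(v_B+v_0),\qquad\sum_B\mathrm E|U_B-g_B|^2\le C\sum_Bv_B,$$
$$\|\Gamma\|_{\rm op}\le C\bigl(\max_Bv_B+v_0\bigr),\qquad\|\Gamma\|_F\le C\Bigl\{\Bigl(\sum_Bv_B^2\Bigr)^{1/2}+v_0\Bigr\}.$$

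**(Proof)** See Appendix A.2.

The next proposition identifies the benchmark.

**Proposition 2.1.** *Let $\mu\ne0$, and let $N_0$ be the least positive integer with $I(N_0)\ge1$. Then $N_0/C\le N^*(\mu,\Sigma)\le CN_0$. The test giving the upper bound keeps its size and power for all populations that satisfy (A) and have the respective means and covariance matrix.*

**(Proof)** See Appendix A.3.

**Selection of a frame.** For a trial spectrum $\Lambda_\sharp$ of $p$ positive rational numbers, define $F_\sharp$, $\bar b_\sharp$ and the bands as above. We say that $\Lambda_\sharp$ *fits* seven copies of $\hat F$ *with tolerance $\delta$ up to $L$* if, at each $u\neq0$ with $\bar b_\sharp(u)\le L$, at least four of them satisfy $|\hat F(u)/F_\sharp(u)-1|\le\delta$.

Let $\delta$ be a small universal constant, let $\varepsilon>0$ be small, and let $a\in\{1/4,1/2\}$. Compute two independent groups of seven independent copies of $\hat F$, and proceed as follows.

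1. For each $t=1,2,4,\dots$, take the first $\Lambda_\sharp$ in a fixed enumeration, if there is one, with two properties. It fits the first group with tolerance $\delta$ up to $2^{23}t$, and its number $m$ of bands at level $16t$ satisfies $tm^a\le\varepsilon n$.
2. Retain this candidate if it fits the second group with tolerance $3\delta$ up to $2^{17}t$.
3. Return the retained candidate with the largest $t$, together with its bands at level $16t$.

**Lemma 2.2.** *Assume (A) and $\varepsilon\le c$. Each of the following statements holds with probability at least $1-C\varepsilon$.*

*(i) If a candidate is returned, its bands form a $t$-frame for $\Sigma$, and $1/2\le|F/F_\sharp|^2\le2$ at the frame points.*

*(ii) For a given power of two $t_*$ with $t_*d(2^{29}t_*)^a\le\varepsilon n$, a candidate with $t\ge t_*$ is returned.*

**(Proof)** See Appendix A.4.

**The test.** Put $n=\lfloor M/100\rfloor$ and run the selection with $a=1/4$. If nothing is returned, accept $H_0$. Otherwise use fresh observations to compute four independent copies $U^{(1)},\dots,U^{(4)}$ of (2.1), with $F_\sharp$ in place of $F$. Reject $H_0$ if
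$$T=\max\Bigl\{m^{-1/8}\max_B\min_{s\le4}|U_B^{(s)}|,\ \ m^{-1/4}\bigl|V^{(1)\prime}V^{(2)}\bigr|^{1/2}\Bigr\}>A\sqrt t . \tag{2.2}$$
The constants $A$ and $\varepsilon$ depend only on $K,\alpha,\beta$. The following is our main result.

**Theorem 2.1.**

*(i) For all $p$ and $M$, the test (2.2) has level $\alpha$ over all populations satisfying (A). Its power is at least $\beta$ at every such population for which*
$$M\ge CN\,d(CN)^{1/4},\qquad N=N^*(\mu,\Sigma).$$

*(ii) Let $\Sigma>0$ be arbitrary, let $N\ge C$, and let*
$$M\le(N/C)\,d(N/C)^{1/4}.$$
*Any test based on $M$ observations that has size at most $\alpha$ at $\mathcal N_p(0,\Sigma)$ has power less than $\beta$ at some $\mathcal N_p(\mu,\Sigma)$ with $N^*(\mu,\Sigma)\le N$. The test may depend on $\Sigma$ and need not be invariant.*

**(Proof)** See Appendix A.5.

Finally, we consider weighted averaging. Let $\mathcal R$ consist of the residuals $x_i-\bar x$ and an independent randomization. An *averaging test* is a test whose decision depends only on $\mathcal R$ and one real quadratic form $\bar x'Q(\mathcal R)\bar x$.

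This class contains the tests of Hotelling, Dempster, Bai and Saranadasa (1996), Srivastava and Du (2008) and Lopes et al. (2011), as well as ridge and shrinkage tests. It also contains every weighted average of their statistics with weights estimated from $S$, and in particular the test of Hyodo and Nishiyama (2014).

**Theorem 2.2.** *For normal populations and averaging tests, Theorem 2.1 holds with the exponent $1/2$ in place of $1/4$. That is, one averaging test of level $\alpha$, not depending on $\Sigma$, has power at least $\beta$ whenever $M\ge CNd(CN)^{1/2}$ with $N=N^*(\mu,\Sigma)$. If $N\ge C$ and $M\le(N/C)d(N/C)^{1/2}$, the conclusion of Theorem 2.1(ii) holds for every averaging test.*

**(Proof)** See Appendix A.6.

## 3. Results for specific covariance structures

The theorems reduce the comparison of tests to the evaluation of $d(t)$.

**Proposition 3.1.**

*(i) Let $\Sigma=(\varrho^{|i-j|})$ with $0<\varrho<1$. Then $d(t)\asymp1+\min(p,t/p)$, with constants depending on $\varrho$.*

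*(ii) For $\kappa\ge2$, put*
$$d_\kappa(t)=1+\min\Bigl\{p,\ t,\ \sqrt t\,\log_+\bigl(\kappa\min(1,\sqrt{t/p}\,)\bigr)\Bigr\}.$$
*Every $\Sigma$ with condition number at most $\kappa$ has $d(t)\le Cd_\kappa(4t)$. For each $t\ge C$, some such $\Sigma$ has $d(t)\ge c\,d_\kappa(t/C)$.*

**(Proof)** See Appendix A.7.

Table 1 gives the resulting orders of $M$ for normal populations and large $N$. The constants may depend on the fixed $\varrho$ or $\kappa$.

**Table 1.** Sample size needed to match the benchmark $N$ in all directions

| Covariance structure | Best test | Best averaging test |
|---|---|---|
| Structure (i), $p\ge N$ | $N$ | $N$ |
| Structure (i), $\sqrt N\le p\le N$ | $N(N/p)^{1/4}$ | $N(N/p)^{1/2}$ |
| Structure (i), $p\le\sqrt N$ | $Np^{1/4}$ | $Np^{1/2}$ |
| Worst case for fixed $\kappa\ge2$, $\sqrt N\le p\le cN$ | $N^{9/8}$ | $N^{5/4}$ |

Structure (i) is the one used in the simulations of Hyodo and Nishiyama (2014). In their regime $p\asymp N$, the unknown direction costs only a constant factor, and a suitable averaging test achieves this. When both $p$ and $N/p$ diverge, no averaging test has the optimal order. The last row shows that a bounded condition number alone does not keep the cost bounded, even when $p\asymp N$.

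## 4. Conclusion

Up to constant rescaling of the sample size, the cost of not knowing the direction of the mean is the fourth root of the number of resolvable eigenvalue clusters. This cost is unavoidable even with known covariance, and it can be achieved without knowing the covariance and without normality. For normal populations, restricting attention to weighted averages squares the cost.

Our constants are not optimized, and the selection step searches over spectra. An efficient implementation and the exact constants remain open.

## Appendix A.

Throughout, we work in an eigenbasis of $\Sigma$.

### A.1. Some preliminary results

**Lemma A.1 (Geometry of the bands).**

*(i) If $v\in\Omega_t$, $x\in\mathbb R$ and $r\ge|x-v|$, then $b(x+ir)\le2t$. Hence $\eta_j(2t)\le r_t(\lambda_j)\le\eta_j(t)$.*

*(ii) We have $d(t)\le2t+1$. There are at most $d(32t)$ bands at level $t$. They form a $t$-frame, with $b(u_B)\le2t$ and $r_B/2\le r_t(\lambda_j)\le r_B$ for $j\in B$.*

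*(iii) For a $t$-frame, put $P_{BB'}=r_Br_{B'}/|u_B-\bar u_{B'}|^2$. Then*
$$\sum_{B'}P_{BB'}\le C,\qquad\|\gamma\|^2\ge\frac{cn^2I(t)}t,\qquad\sum_j\frac{\theta_j^2}{|u_B-\lambda_j|}\le24\sqrt m\,\|\gamma\|.$$

**(Proof)** Part (i) follows from $|v-\lambda_k|\le r+|x-\lambda_k|\le\sqrt2|x+ir-\lambda_k|$.

For (ii), take a disjoint family of intervals, and let $\lambda_j$ be its smallest centre. Every other centre contributes at least $1/2$ to $b(\lambda_j+i\eta_j)=t$, so $d(t)\le2t+1$.

Since $\eta^2b(x+i\eta)$ is nondecreasing in $\eta$, we have $\eta_j(32t)\le\eta_j(2t)/4\le r_t(\lambda_j)/4$. The intervals in (F2) are disjoint by construction, which gives the count. The other claims follow from (i) and the fact that $r_t$ is 1-Lipschitz.

For (iii), disjointness bounds the row sum by $Cr_B\int\{(x-x_B)^2+r_B^2\}^{-1}dx\le C$. Write $j\to B$ for the assignment in (F3). Then
$$\gamma_B\ge\sum_{j\to B}\theta_j^2/(2r_B).$$
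If $j\to B$ and $k\to B'$, then $|u_B-\bar u_{B'}|\le C(|\lambda_j-\lambda_k|+\eta_j+\eta_k)$. Thus $n^2I(t)/t\le C\gamma'P\gamma\le C\|\gamma\|^2$.

Finally, for $j\to B'$ we have $r_{B'}\le r_B+|x_B-\lambda_j|+\frac56r_{B'}$. Hence $r_{B'}\le12|u_B-\lambda_j|$, and the last sum is at most $24\sum_{B'}\gamma_{B'}$. $\square$

**Lemma A.2.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. If $P,Q$ are polynomials of degree at most two in a Gaussian vector and $\mathrm E(P-Q)^2\le\delta\operatorname{Var}P$, then their laws are within $\epsilon$ in total variation.*

**(Proof)** Theorem 3.1 of Nourdin and Poly (2013) states that a sequence in a fixed finite sum of Wiener chaoses that converges in law, to a limit with positive variance, converges in total variation.

Suppose that there is a sequence of counterexamples with $\delta\to0$, and standardize $P$. Its fourth moments are bounded. Along a subsequence, $P$ and $Q$ therefore converge in law to one limit of variance one. Both then converge in total variation, a contradiction. $\square$

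**Lemma A.3.** *Let $h=\sum_ac_a\zeta_a^2$, where the $\zeta_a$ are independent standard normal and $-\operatorname{Im}c_a=\nu|c_a|^2$. Let $x$ be real, $\rho=|x-\mathrm Eh|$ and $\nu\rho\ge512$. Then $\mathrm E|x-h|^{-12}\le C\rho^{-12}$.*

**(Proof)** Rescale so that $\rho=1$, and order the terms so that $1/\nu\ge|c_1|\ge|c_2|\ge\cdots$. We show that $\Pr(|x-h|\le\delta)\le C\delta^{16}$ for $\delta\le1/2$.

On this event, $\sum|c_a|^2\zeta_a^2\le\delta$ and $|h-\mathrm Eh|\ge1/2$. The second inequality implies
$$\sum_{a\le64}|c_a|\zeta_a^2\ge\frac18\qquad\text{or}\qquad\Bigl|\sum_{a>64}c_a(\zeta_a^2-1)\Bigr|\ge\frac14 .$$
By Cauchy–Schwarz, the first case forces $\sum_{a\le64}\zeta_a^2\ge1/(64\delta)$, which has probability at most $C\delta^{16}$.

Put $s=\sum_{a>64}|c_a|^2$. If $s\le\sqrt\delta$, the 64th moment bounds the probability of the second case by $Cs^{32}\le C\delta^{16}$. If $s>\sqrt\delta$, note that each residue class of indices modulo 64 has $\sum|c_a|^2\ge s/64$. Therefore
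$$\Pr\Bigl(\sum|c_a|^2\zeta_a^2\le\delta\Bigr)\le e\prod_a\Bigl(1+\frac{2|c_a|^2}\delta\Bigr)^{-1/2}\le e\Bigl(\frac{s}{32\delta}\Bigr)^{-32}\le C\delta^{16}.\qquad\square$$

**Lemma A.4 (Eigenvector overlaps).** *Let $W=\sum_k\lambda_k\xi_k\xi_k'$, where the $\xi_k$ are independent $\mathcal N_n(0,I_n/n)$. Let $(v_i)$ be an orthonormal eigenbasis of $W$, and put $\phi_{ij}=v_i'\xi_j$ and $q_{jk}=\mathrm E\sum_i\phi_{ij}^2\phi_{ik}^2$. There is a universal $L_0$ such that the following hold.*

*(i) If $0<w\le1/2$ and $b(\lambda_j+iw\lambda_j)\ge L_0n$, then $q_{jj}\le C/(nw^2)$.*

*(ii) If $\lambda_j<\lambda_k$ and $w=1-\lambda_j/\lambda_k$, then $q_{jk}\le C/(nw^2)$.*

**(Proof)** In this proof $z=x+i\eta$, $G=(z-W)^{-1}$ and $f=n^{-1}\operatorname{tr}G$. A superscript $k$ means that the $k$th term of $W$ is removed. We write $\mathrm E_k$ for expectation over $\xi_k$, and put $h_k=\xi_k'G^k\xi_k$. The standard resolvent identities give
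$$|f-f^k|\le\frac1{n\eta},\qquad\|G\|_F^2=\frac{n|\operatorname{Im}f|}\eta,\qquad G=G^k+\lambda_kG\xi_k\xi_k'G^k,\qquad G\xi_k=\frac{G^k\xi_k}{1-\lambda_kh_k},$$
$$J_k:=\eta\|G\xi_k\|^2=\frac{|\operatorname{Im}h_k|}{|1-\lambda_kh_k|^2}\le\frac1{\lambda_k|1-\lambda_kh_k|}.$$

We have $\operatorname{Im}(1/f)\ge\eta$. For $\operatorname{Im}\zeta\le0$, the function $1/(1/f-\zeta)$ is therefore the Cauchy transform of a probability measure, and its imaginary part integrates to $-\pi$ in $x$. Taking $\zeta=\lambda$ and $\zeta=\lambda-iw\lambda$, with $\lambda>0$ and $w\le1/2$, we get
$$\int\frac{|\operatorname{Im}f|}{|1-\lambda f|^2}\,dx=\pi,\qquad\operatorname{Leb}\{x:|1-\lambda f|\le w\}\le C\lambda w. \tag{A.1}$$

*Proof of (i).* Write $\lambda=\lambda_j$, $A=n\eta w/\lambda$ and $\Delta=w/A$. Let $\mathcal E(\rho)$ be the event $|1-\lambda f|\le\rho$, and let $P(\rho)$ be its probability. We first prove that, for $A$ above a universal constant $A_0$,
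$$P(\rho)\le\tfrac12P(\rho+4\Delta)\qquad\text{whenever }\rho+4\Delta\le w. \tag{A.2}$$
The proof bounds
$$\Theta=\sum_k\frac{\lambda_k^2\|G\xi_k\|^2}{\lambda^2\|G\|_F^2}$$
from below by removing a term of $W$, and from above by adding a row.

Suppose that $|1-\lambda f^k|\le\rho+\Delta$. Then $\|G^k\|_F/n\le w/\lambda$. By the Paley–Zygmund and Chebyshev inequalities, with conditional probability at least $c_0=1/24$ we have
$$\frac{\|G^k\|_F^2}{2n}\le\|G^k\xi_k\|^2\le\frac{C\|G^k\|_F^2}n,\qquad|h_k-f^k|\le\frac{Cw}\lambda .$$
Let $\mathcal G_k$ be the event that the supposition and these inequalities all hold. Then $\mathcal G_k\subset\mathcal E(\rho+2\Delta)$ and $\Pr(\mathcal G_k)\ge c_0P(\rho)$. On $\mathcal G_k$,
$$\frac{\|G\|_F}{\|G\xi_k\|}\le\frac{\|G^k\|_F|1-\lambda_kh_k|}{\|G^k\xi_k\|}+\lambda_k\|G^k\xi_k\|\le C\sqrt n\,\frac{|\lambda-\lambda_k|+w\lambda}\lambda .$$
Hence $\Theta\ge cL_0Y$, where $Y$ is a deterministic convex combination of the indicators of the $\mathcal G_k$. Split $\mathrm EY\ge c_0P(\rho)$ according to whether $Y\ge c_0/4$. With $L_1=cc_0L_0/4$, this gives
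$$c_0P(\rho)\le\tfrac{c_0}4P(\rho+2\Delta)+\Pr\{\mathcal E(\rho+2\Delta),\ \Theta\ge L_1\}. \tag{A.3}$$

Now append an independent $\mathcal N(0,1/n)$ coordinate, numbered 0, to every $\xi_k$. Denote the enlarged matrices by $\tilde W,\tilde G$, and the new off-diagonal column by $y$. Put $\tilde f=n^{-1}\operatorname{tr}\tilde G$, so that $\lambda|\tilde f-f|\le\Delta$. Given the original vectors, with probability at least $c_0$,
$$\|Gy\|^2\ge\Theta\lambda^2\|G\|_F^2/(2n). \tag{A.4}$$

On the other hand, condition on a spectrum of $\tilde W$ with $|1-\lambda\tilde f|\le\rho+3\Delta$. Then $\lambda\|\tilde G\|_F/n\le A^{-1/2}$. By orthogonal invariance, $\tilde G_{00}$ has mean of modulus at least $1/(4\lambda)$ and variance at most $2\|\tilde G\|_F^2/n^2$. So, except with conditional probability $c_0^2/4$,
$$|\tilde G_{00}|\ge1/(8\lambda),\qquad\|\tilde Ge_0\|^2\le C\|\tilde G\|_F^2/n .$$
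The Schur complement formulas are $\tilde Ge_0=\tilde G_{00}(1,Gy)$ and $\tilde G=(0\oplus G)+\tilde Ge_0e_0'\tilde G/\tilde G_{00}$. For large $A$ they give $\|\tilde G\|_F\le2\|G\|_F$, and then $\|Gy\|^2\le C\lambda^2\|G\|_F^2/n$.

If $L_0$ is large, this is incompatible with (A.4) and $\Theta\ge L_1$. Thus the last probability in (A.3) is at most $(c_0/4)P(\rho+4\Delta)$, which proves (A.2). Iterating (A.2) gives $P(w/2)\le2^{-\lfloor A/8\rfloor}P(w)$.

Let $N_\epsilon=\#\{i:\phi_{ij}^2\ge\epsilon\}$, and take $\eta=\epsilon w\lambda/16$, so that $A=n\epsilon w^2/16$. If $x$ is within $\eta$ of a counted eigenvalue, then $J_j\ge\epsilon/(2\eta)$, and hence $|1-\lambda h_j|\le w/8$. At most $2n\eta|\operatorname{Im}f|$ eigenvalues lie within $\eta$ of $x$. Therefore
$$N_\epsilon\le n\int|\operatorname{Im}f|\,1\{|1-\lambda h_j|\le w/8\}\,dx .$$
By (A.1), the part of the right side on $\mathcal E(w/2)$ has expectation at most $Cnw^22^{-A/8}$.

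Off this event, $\sigma=|1/\lambda-f^j|\ge w/(4\lambda)$ and $|\operatorname{Im}f|\le2\sigma$, and the indicator requires $|h_j-f^j|\ge\sigma/2$. Use the sixth moment of $h_j-f^j$ and the inequality $|\operatorname{Im}f^j|\le\sigma$. The $\mathrm E_j$-expectation of the integrand is then at most
$$C\sigma\Bigl(\frac{|\operatorname{Im}f^j|}{n\eta\sigma^2}\Bigr)^3\le\frac{Cw^2}{A^3}\,\frac{|\operatorname{Im}f^j|}{|1-\lambda f^j|^2}.$$
Hence $\mathrm EN_\epsilon\le Cnw^2A^{-3}$ for $A\ge A_0$. For smaller $\epsilon$ use $\epsilon\,\mathrm EN_\epsilon\le1$. Now (i) follows from $q_{jj}=\int2\epsilon\,\mathrm EN_\epsilon\,d\epsilon$.

*Proof of (ii).* Take $\eta=A\lambda_k/(nw)$ with $A$ a large constant. Then $q_{jk}\le C\eta\,\mathrm E\int J_jJ_k\,dx$.

Suppose first that $|1-\lambda_kf|\ge w/4$. Then $|1/\lambda_k-f^k|\ge w/(8\lambda_k)$. Under the latter condition, Lemma A.3 with $\nu=n\eta$ gives $\mathrm E_k(w\lambda_kJ_k)^3\le C$. The resolvent identity gives
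$$J_j\le2J_j^k\,(1+|\zeta|^2w\lambda_kJ_k),\qquad\zeta=\sqrt n\,\xi_k'G^k\xi_j/\|G^k\xi_j\| .$$
Here $\zeta$ is conditionally Gaussian with $\mathrm E_k|\zeta|^2=1$. So this case contributes at most $CJ_j^k/(w\lambda_k)$ to $\mathrm E_kJ_jJ_k$.

In the remaining case, $|\operatorname{Im}f^j|\le w/\lambda_k$ and $|1/\lambda_j-f^j|\ge w/(2\lambda_j)$. Under these conditions, Lemma A.3 and Hölder's inequality applied to $J_j=|\operatorname{Im}h_j|/|1-\lambda_jh_j|^2$ give $\mathrm E_j(w\lambda_kJ_j)^3\le C$. Removing the $j$th term instead of the $k$th bounds the contribution by $CJ_k^j/(w\lambda_k)$.

Both $J_j^k$ and $J_k^j$ have expected integral $\pi$, which proves (ii). $\square$

### A.2. Proof of Lemma 2.1

*Step 1: expansion in minors.* Put $\lambda_{p+k}=-\lambda_k$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{2p})$. Let $z_a\in\mathbb R^{2p}$ be the whitened pair $(\xi_a^+,\xi_a^-)$, so that $G_{aa'}=z_a'\Lambda z_{a'}$. Since $K\ge2$, the variance bound in (A) is preserved by normalized differences and by concatenation of independent vectors. It therefore holds for $z_a$. Put $w_s=(\Sigma^{-1/2}y_s,0)$ and $\nu_j=\mathrm Ew_{sj}^2$.

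For a polynomial $\mathcal P(Y)$ of degree at most $n$ in a $2p\times2p$ matrix, there is a unique symmetric multi-affine function of $(Y_1,\dots,Y_n)$ that equals $\mathcal P$ on the diagonal. Let $\mathsf U[\mathcal P]$ be its value at $Y_a=z_az_a'$. By the Cauchy–Binet formula, $\hat F$ and $\hat H$ are obtained by applying $\mathsf U$ to the terms of degree at most $n$ in $1/u$ of
$$\det(I-\Lambda Y/u)\quad\text{and}\quad\partial_\epsilon\det\{I-\Lambda(Y+\epsilon w_2w_1')/u\}\big|_{\epsilon=0}.$$

Let $\Delta_{J,J'}=\mathsf U[\det(Y-I)_{J,J'}]$. For any coefficients indexed by pairs of sets with $|J|=|J'|\le n$,
$$\mathrm E\Bigl|\sum c_{J,J'}\Delta_{J,J'}\Bigr|^2\le\sum K^{|J|}\binom n{|J|}^{-1}|c_{J,J'}|^2. \tag{A.5}$$
To see this, note that the part of degree $l$ is an average of $\binom nl$ multilinear forms in the centred matrices $z_az_a'-I$. Forms that involve different sets of observations are uncorrelated. A tensor product of $l$ of these independent matrices has covariance at most $K^lI$. Finally, the symmetric tensors of distinct minors are orthonormal, because each minor has $l!$ square-free monomials that occur in no other minor. This proves (A.5).

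Put $a_k=\lambda_k/(\lambda_k-u)$ and $a_J=\prod_{k\in J}a_k$. Then $\det(I-\Lambda Y/u)=F\det\{I+\operatorname{diag}(a)(Y-I)\}$. Keep the terms of degree at most $n$ in $Y-I$ and apply $\mathsf U$. This yields two polynomials $F^\circ,H^\circ$ in $1/u$, whose truncations at degree $n$ are $\hat F,\hat H$. They are given by
$$\frac{F^\circ}F=\Phi:=\sum_Ja_J\Delta_{J,J},\qquad\frac{H^\circ}F=\hat g\,\Phi-\Psi,\qquad\hat g=\sum_ja_jw_{1j}w_{2j},$$
$$\Psi=\sum_J\sum_{j,k\notin J}a_Ja_ja_kw_{1j}w_{2k}\Delta_{jJ,kJ}.$$
In the last minor, row $j$ and column $k$ are placed first. The variables $w_{1j}w_{2j}$ are uncorrelated, with variances at most $2\nu_j$, and $\mathrm E\hat g=g$.

*Step 2: truncation.* Let $\bar b(u)\le Ct$ and $|v|=|u|/2$. By (A.5), and pairing $\lambda_j$ with $-\lambda_j$,
$$\mathrm E|F^\circ(v)|^2\le\mathcal G:=\prod_{k\le2p}\Bigl(\Bigl|1-\frac{\lambda_k}v\Bigr|^2+\frac{K\lambda_k^2}{|v|^2}\Bigr)\le\prod_{j\le p}\Bigl(1+\frac{C\lambda_j^2}{|u|^2}\Bigr)^2\le|F(u)|^2e^{C\bar b(u)} .$$

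In $H^\circ$, the terms $j=k$ of $\Psi$ cancel the terms $j\in J$ of $\hat g\Phi$, so all remaining indices are distinct. The $j$th factor of $\mathcal G$ is at least $(1+|\lambda_j/v|)^2/5$. Each distinguished index $j$ therefore multiplies the bound $\mathcal G$ by at most $C\alpha_j^2$, where $\alpha_j=\lambda_j/(|v|+\lambda_j)\le2|a_j(u)|$. Thus
$$\|H^\circ(v)\|_2\le C\sqrt{\mathcal G}\Bigl\{\sum_j\frac{\theta_j^2\alpha_j}{\lambda_j}+\Bigl(\sum_j\nu_j\alpha_j^2\Bigr)^{1/2}+\sum_j\nu_j\alpha_j^2\Bigr\}\le C\sqrt{\mathcal G}\Bigl(t+\sum_j\frac{\theta_j^2}{|u-\lambda_j|}\Bigr).$$

Cauchy's estimate bounds the terms of degree greater than $n$ by $2^{-n}$ times these quantities. Since $t\le cn$, we obtain
$$\|\hat F-F^\circ\|_2\le e^{-n/2}|F|,\qquad\|\hat H-H^\circ\|_2\le Ce^{-n/2}|F|\,(t+\sqrt m\|\gamma\|). \tag{A.6}$$
The second bound holds at frame points, by Lemma A.1(iii).

*Step 3: second moments.* We have $\binom nl^{-1}\le l!\,(e/n)^l$. If we sum over ordered tuples instead of sets, (A.5) thus gives each element of $J$ the weight $C/n$. In particular,
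$$\mathrm E|\Phi-1|^2\le\sum_{l\ge1}\{C\bar b(u)/n\}^l,$$
which with (A.6) proves (i).

For (ii), let $\check\Phi$ be the analogue of $\Phi$ for $\check F$, and put $X=\Phi\overline{\check\Phi}-1$. Apart from the truncation error,
$$U_B-g_B=i\gamma_BX+\Bigl[(\operatorname{Re}g_B)X+(\hat g-g_B)\Phi\overline{\check\Phi}-\Psi\overline{\check\Phi}\Bigr].$$
By (A.6) and $m\le Ct\le Cn$, the truncation error and the term $i\gamma_BX$ have second moments whose sum over $B$ is at most $C(t+v_0)$.

Each of the three series in brackets has the form $\sum_{\mathbf k}a_{\mathbf k}(u_B)Y_{\mathbf k}$, apart from the factor $\operatorname{Re}g_B$. Here $a_{\mathbf k}$ is a product of factors $a_k$ or $\bar a_k$, and the $Y_{\mathbf k}$ are real and do not depend on $B$. By (A.5) and independence, their second moment matrix is dominated by a diagonal matrix of product weights, as follows.

- Each ordinary index has weight $C/n$. The first series has at least one such index.
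- The distinguished index of the second series has weight $2\nu_j$.
- The two distinguished indices of the third series each have weight $C\nu_j/\sqrt n$.

A principal minor of size $l$ occurs $l$ times in $\Psi$. By Cauchy–Schwarz this costs a factor $l$, which is absorbed in the constants.

Call $\sum_k\varpi_k|a_k(u)|^2$ the *mass* at $u$ of a weight $\varpi$. An ordinary index has mass at most $Ct/n$. By (F1), the mass of $\nu$ is
$$b(u_B)+\operatorname{Re}g_B+x_B\gamma_B/r_B\le C(t+|g_B|+\sqrt t\,\gamma_B).$$
Summing geometric series shows that the bracket has second moment at most $Cv_B$. This gives the first two bounds of (ii).

For the imaginary parts, put $\sigma_k(u)=\operatorname{Im}u/|u-\lambda_k|$. Then $|\operatorname{Im}a_{\mathbf k}|\le|a_{\mathbf k}|\sum_i\sigma_{k_i}$. Let $u=u_B$ and $v=u_{B'}$, and let $\mathsf m$ be the larger of the masses of $\varpi$ at these two points. From $|u-\bar v|\le|u-\lambda_k|+|v-\lambda_k|$ we obtain
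$$\sum_k\varpi_k|a_k(u)a_k(v)|\,\sigma_k(u)\le\frac{2\mathsf m\,r_B}{|u-\bar v|},\qquad\sum_k\varpi_k|a_k(u)a_k(v)|\,\sigma_k(u)\sigma_k(v)\le4\mathsf mP_{BB'} .$$
So, for tuples of length $l$, the weighted sum of $|\operatorname{Im}a_{\mathbf k}(u)\operatorname{Im}a_{\mathbf k}(v)|$ is at most $4l^2P_{BB'}$ times the product of the masses.

Hence the second moment matrix of the imaginary part of the bracket is dominated, in the positive semidefinite order, by a matrix whose entries are bounded in modulus by $C(v_B+v_{B'})P_{BB'}$. Since $P$ has bounded row sums, the bounds on $\Gamma$ follow. $\square$

### A.3. Proof of Proposition 2.1

**Upper bound.** Use the bands at level $t=N_0$, and take $n=\lceil t/\varepsilon\rceil$. Lemma A.1 gives $\sqrt t\le C\varepsilon\|\gamma\|$. Let $g^*=\max_B|g_B|$.

If $g^*\ge\|\gamma\|$, use the statistic $|U_B|$ at a maximizing $B$. Otherwise use $|\gamma'V|/\|\gamma\|$. By Lemma 2.1, the statistic has second moment at most $Ct$ under $H_0$. Under the alternative it estimates $\max(g^*,\|\gamma\|)$ with relative mean squared error at most $C\varepsilon$. The threshold $A\sqrt t$ therefore works, with $A$ large and then $\varepsilon$ small.

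**Lower bound.** Let $N\ge2$, $t_0=LN$ and $t=C_*t_0$, where $C_*$ is a large universal constant. Write $o(1)$ for quantities that tend to zero as $L\to\infty$, uniformly in all other parameters. We show that if $I(2t)\le1$, then the Gram matrices of $N$ normal observations under the two hypotheses are within $o(1)$ in total variation. Invariant tests are functions of this matrix, so this gives $N_0\le CN^*$.

After an orthogonal change of rows, the first row of the data matrix has mean $\theta=\sqrt N\mu$, and the other rows have mean zero.

*Step 1: size of the signal.* If $p>t_0$, define $\lambda_*$ by $\sum_k\omega_k=t_0$, where $\omega_k=\min(1,\lambda_k^2/\lambda_*^2)$. Otherwise put $\lambda_*=0$ and $\omega_k=1$. Call $j$ *large* if $\lambda_j>\lambda_*$, and *small* otherwise. We claim that
$$\Bigl(\sum_{\rm small}\theta_j^2\Bigr)^2\le\frac{CN\lambda_*^2}L,\qquad\tau^2:=\Bigl(\sum_{\rm large}\frac{\theta_j^2}{\lambda_j}\Bigr)^2\le\frac{CN}L. \tag{A.7}$$

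For small $j$ we have $b(\lambda_j+i\lambda_*)\le2t_0$. Hence $\eta_j(2t)\le\lambda_*$, and the first bound follows from $I(2t)\le1$.

For large $j$ we have $b(\lambda_j+i\lambda_j/10)\le Ct_0\le t$, so $r_j:=r_t(\lambda_j)\le\lambda_j/10$. Consider the bands at level $t$ that contain a large index. Put $w_B=r_B/x_B$ and $\ell_B=\log x_B$. By Cauchy–Schwarz and Lemma A.1,
$$\tau^2\le C\sum_Bw_B^2\cdot\sum_B\frac{\|\theta_B\|^4}{r_B^2}\le\frac{CN^2}t\sum_Bw_B^2 .$$
It remains to show that $\sum_Bw_B^2\le C$.

We have $b(u_B)\ge t$, and the eigenvalues outside $[x_B/2,2x_B]$ contribute at most $5t_0$ to it. Hence
$$t\le C\sum_k\frac{\omega_k}{(\log\lambda_k-\ell_B)^2+w_B^2}. \tag{A.8}$$
Put $\Pi(y)=\sum_Bw_B^2/\{(y-\ell_B)^2+w_B^2\}$. The intervals $\ell_B\pm w_B/5$ are disjoint. The row-sum argument of Lemma A.1(iii) therefore gives $\sum_Bw_B^2\Pi(\ell_B)\le C_1\sum_Bw_B^2$.

Keep the bands with $\Pi(\ell_B)\le2C_1$. They carry at least half of $\sum w_B^2$. Comparing $y$ with the nearest kept $\ell_B$ shows that their contribution to $\Pi(y)$ is at most $8C_1$ for every $y$. Multiply (A.8) by $w_B^2$ and sum over the kept bands. This gives $\sum w_B^2\le Ct_0/t$ and proves (A.7).

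*Step 2: one half of the coordinates.* Sort the eigenvalues, and let $\mathcal A$ be the set of odd positions or the set of even positions. It suffices to show that the signal on $\mathcal A$ can be removed at a cost $o(1)$, whether or not the signal on $\mathcal A^c$ is present.

Let $b_{\mathcal A}$ be the sum defining $b$, restricted to $\mathcal A$. The function $\lambda\mapsto\lambda^2/\{(\lambda-\lambda_j)^2+r^2\}$ is unimodal on $(0,\infty)$, with maximum $1+\lambda_j^2/r^2$. Hence $b_{\mathcal A}\ge(b-1)/3$ at $\lambda_j+ir$ for $j\in\mathcal A$. For small $j$ we also have $b_{\mathcal A}(\lambda_j+i\lambda_j/2)\ge\frac45(t_0/2-1)$.

Apply Lemma A.4 to the coordinates in $\mathcal A$, with $n=N$. It gives $q_{jj}\le C/N$ for small $j$. For large $j,k$ it gives
$$q_{jk}\le\frac CN\Bigl\{1+\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2+r_j^2+r_k^2}\Bigr\}. \tag{A.9}$$
Here we use part (ii) if $|\lambda_j-\lambda_k|>\max(r_j,r_k)/2$. Otherwise $r_j\asymp r_k$, and we use part (i) with Cauchy–Schwarz.

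On $\mathcal A$, let $\Lambda$ be the diagonal covariance matrix, $\vartheta$ the large part of $\Lambda^{-1/2}\theta$, and $\theta_s$ the small part of $\theta$. Let $Z$ be a standard normal $N\times|\mathcal A|$ matrix, and let $\zeta,\zeta_1,\zeta_2$ be independent standard normal vectors in $\mathbb R^N$. Put $s=\sqrt N\lambda_*$ and
$$\tilde W=(Z+e_1\vartheta')\Lambda(Z+e_1\vartheta')',\qquad\chi=Z\Lambda^{1/2}\theta_s,\qquad Y=\chi/s+\zeta,$$
with $Y=\zeta$ if $s=0$. We show that $(\tilde W,Y)$ is within $o(1)$ of its law without signal.

Let $Z_1=Z+\zeta_1\vartheta'/\sqrt N$. Rotate $(Z_1\Lambda Z_1',Y)$ so that $\zeta_1$ points along $e_1$. The result is distributed as $(\tilde W,Y)$ with $\vartheta$ multiplied by $\|\zeta_1\|/\sqrt N$. This factor changes the law by at most $C\sqrt{\tau/N}$.

Next compare $(Z_1,\zeta_1)$ with $(Z,\ Z\vartheta/\sqrt N+\zeta_2)$. They differ only in $N$ independent bivariate normal pairs, whose covariance matrices are
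$$\begin{pmatrix}1+\rho^2&\rho\\\rho&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&\rho\\\rho&1+\rho^2\end{pmatrix},\qquad\rho^2=\frac{\|\vartheta\|^2}N .$$
The Kullback–Leibler divergence is $N\rho^4/2\le C/L$. It therefore suffices to treat the triple $(Z\Lambda Z',\ Z\vartheta/\sqrt N+\zeta_2,\ Y)$.

In the eigenbasis $(v_i)$ of $Z\Lambda Z'$, the $i$th coordinates of the last two vectors have conditional means
$$f_i=\sum_{\rm large}\vartheta_j\phi_{ij},\qquad h_i=\lambda_*^{-1}\sum_{\rm small}\theta_j\sqrt{\lambda_j}\,\phi_{ij}.$$
Given $Z\Lambda Z'$, the law of $Z$ is invariant under the reflections $\sum_i\pm v_iv_i'$. Reveal each pair $(f_i,h_i)$ up to its sign. The signs remain independent and uniform, so the conditional chi-squared divergence from pure noise is
$$\prod_i\cosh(f_i^2+h_i^2)-1\le\exp\Bigl\{\sum_i(f_i^4+h_i^4)\Bigr\}-1 .$$
The signs of the columns of $Z$ are also independent and uniform. Hence, by (A.7), (A.9) and $r_j\ge\eta_j(2t)$,
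$$\mathrm E\sum_if_i^4\le3\sum_{j,k}\vartheta_j^2\vartheta_k^2q_{jk}\le\frac CL,\qquad\mathrm E\sum_ih_i^4\le\frac{C\|\theta_s\|^4}{N\lambda_*^2}\le\frac CL .$$
The divergence thus tends to zero in probability, which proves the assertion.

*Step 3: the full Gram matrix.* The coordinates in $\mathcal A$ contribute $\tilde W+e_1\chi'+\chi e_1'+\|\theta_s\|^2e_1e_1'$. If $\lambda_*=0$, Step 2 finishes the proof. Otherwise we extract the noise $\zeta$ from the other coordinates.

On $\mathcal A^c$, now write $\Lambda$ for the covariance matrix and put $\omega=\operatorname{diag}(\omega_k)$. Let $y$ be the first row, and let $X_0=Z_0\Lambda^{1/2}$ consist of the remaining rows. Put $H=Z_0\omega Z_0'$. Bernstein's inequality on a net of the sphere gives
$$\mathrm E\|H-(\operatorname{tr}\omega)I\|_{\rm op}\le C(\sqrt{Nt_0}+N).$$
So $H\ge(t_0/4)I$ with probability $1-o(1)$, and we work on this event.

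The matrix $R=\Lambda^{-1/2}\omega Z_0'H^{-1}$ satisfies
$$X_0R=I,\qquad R'\Lambda R\le H^{-1},\qquad R'R\le H^{-1}/\lambda_*,\qquad R'\Lambda^{-1}R\le H^{-1}/\lambda_*^2 .$$
Let $\zeta_-$ be $\zeta$ without its first coordinate. Given $X_0$, we may write $y=y_0+sR\zeta_-$, where $y_0$ is an independent normal vector with covariance at least $\Lambda/2$.

Since $X_0y=X_0y_0+s\zeta_-$, all entries of the full Gram matrix except the $(1,1)$ entry are fixed functions of $(\tilde W,Y,X_0,X_0y_0)$. That entry equals $\tilde W_{11}+\|y_0\|^2+s^2\operatorname{tr}R'R+D$, where
$$D=2\chi_1+\|\theta_s\|^2+2sy_0'R\zeta_-+s^2(\|R\zeta_-\|^2-\operatorname{tr}R'R).$$
By (A.7),
$$\mathrm E\|R'\theta_{\mathcal A^c}\|^2\le CNt_0^{-2}\sum_k\theta_k^2\omega_k^2/\lambda_k\le C.$$
Together with the bounds on $R$, this gives $\mathrm ED^2\le CN\lambda_*^2$.

Condition on $Z,\zeta,X_0$ and $X_0y_0$. This imposes fewer than $N$ linear constraints on $y_0$. By eigenvalue interlacing, the conditional variance of $\|y_0\|^2$ is at least $\lambda_*^2(t_0/2-1-N)/2$. By Markov's inequality and Lemma A.2, deleting $D$ changes the joint law by $o(1)$.

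The resulting matrix is obtained from $(\tilde W,Y)$ by a randomization that does not involve the signal on $\mathcal A$. Step 2 completes the proof. $\square$

### A.4. Proof of Lemma 2.2

*Step 1: uniform accuracy.* Call a group of seven copies *accurate at $u$* if at least four of them satisfy $|\hat F(u)/F(u)-1|\le\delta/2$. We claim that, for $1\le L\le cn$,
$$\Pr\{\text{the group is inaccurate somewhere on }\{\bar b\le L\}\}\le C\,d(32L)(L/n)^4. \tag{A.10}$$

Put $r_j=r_L(\lambda_j)$, and remove from the plane the open discs of radius $r_j/4$ about all $\pm\lambda_j$. The remaining set contains $\{\bar b\le L\}$. Let $h$ be a product of four of the functions $\hat F/F-1$. It is rational, has poles only at the $\pm\lambda_j$, and vanishes at infinity. By the maximum principle it suffices to bound $h$ on the boundary.

Let $u$ be a boundary point on a circle of radius $r_j/4$ about $\pm\lambda_j$. Any $\pm\lambda_k$ within $r_j/8$ of $u$ would have $r_k\ge5r_j/8$, so its disc would contain $u$. Hence there is no such point. It follows that $\bar b\le Cb(\lambda_j+ir_j)\le CL$ within $r_j/16$ of $u$.

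The boundary arcs belonging to a band $B$ can be covered by $C$ discs of radius $r_B/100$ centred on them. Apply subharmonicity on the doubled discs, independence and Lemma 2.1(i). This gives $\mathrm E\sup|h|^2\le C(L/n)^4$ on each disc. Markov's inequality and a union bound prove (A.10).

*Step 2: comparison of spectra.* Call $\Lambda_\sharp$ *faithful up to $L$* if $|F/F_\sharp-1|\le4\delta$ wherever $\bar b\le L$ and $\bar b_\sharp\le L$. We claim that then, for $1\le s\le L/64$,
$$\bar b(u)\le s\ \Rightarrow\ \bar b_\sharp(u)\le4s,\qquad\bar b_\sharp(u)\le s\ \Rightarrow\ \bar b(u)\le4s. \tag{A.11}$$

Suppose that $\operatorname{Im}u>0$ and $b_*=\max(\bar b(u),\bar b_\sharp(u))\le L/16$. Let $\rho$ be the distance from $u$ to the two spectra and their negatives. On the disc of radius $3\rho/4$ about $u$, the function $\log(F/F_\sharp)$ is bounded by $C\delta$. Summing over the signed spectra, we have
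$$\psi(v):=v^2\frac{d}{dv}\log\frac F{F_\sharp}=\sum_k\frac{\lambda_k^2}{v-\lambda_k}-\sum_k\frac{\lambda_{\sharp k}^2}{v-\lambda_{\sharp k}} .$$
Thus $\bar b(u)-\bar b_\sharp(u)=-\operatorname{Im}\psi(u)/\operatorname{Im}u$.

Apply Cauchy's estimate to $\psi$ if $\operatorname{Im}u\ge\rho/4$. Otherwise apply it to the derivative of $\psi$, using that $\psi$ is real on the real axis. Since $|u|/\rho\le1+\sqrt{b_*}$, we get
$$|\bar b(u)-\bar b_\sharp(u)|\le C\delta(1+|u|/\rho)^2\le C\delta(1+b_*).$$
If (A.11) failed, we could move vertically away from the real axis until the larger function equals $4s$. For small $\delta$ this contradicts the last bound.

*Step 3: faithful spectra give frames.* Suppose that $\Lambda_\sharp$ is faithful up to $2^{17}t$. On the right half-plane, $b\le\bar b\le2b$. So (A.11) and Lemma A.1(i) give
$$r^\sharp_{16s}(x)\le r_s(x),\qquad r_{16s}(x)\le r_s^\sharp(x)\qquad(x\ge0,\ 1\le s\le512t).$$
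The bands of $\Lambda_\sharp$ at level $16t$ have $\bar b_\sharp(u_B)\le64t$ and $\bar b(u_B)\le256t$. With Lemma A.1(ii), this gives (F1), (F2) and the bound on $|F/F_\sharp|$.

For (F3), put $r=r^\sharp_{16t}(\lambda_j)\le\eta_j(t)$. If no trial eigenvalue were within $r/4$ of $\lambda_j$, then $b_\sharp(\lambda_j)\le400t$. This would give $r_{6400t}(\lambda_j)=0$, which is impossible. The band $B$ of such a trial eigenvalue has $3r/4\le r_B\le5r/2$ and $|\lambda_j-x_B|\le r_B/2+r/4\le5r_B/6$.

*Step 4: the selection.* Condition on the first group. If the candidate for $t$ is not faithful up to $2^{17}t$, fix a point where faithfulness fails. Two majorities of seven intersect, so the candidate can be retained only if the second group is inaccurate at that point. By Lemma 2.1(i), this has probability at most $Ct/n$. Summing over powers of two $t\le\varepsilon n$ and using Step 3 proves (i).

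For (ii), (A.10) shows that both groups are accurate on $\{\bar b\le2^{24}t_*\}$, except with probability $C\varepsilon^4$. A sufficiently close rational approximation of the true spectrum then fits the first group. Its number of bands is at most $d(1024t_*)$. So a candidate for $t_*$ exists.

The chosen candidate satisfies $|F/F_\sharp-1|\le2\delta$ wherever $\bar b,\bar b_\sharp\le2^{23}t_*$. By (A.11), this region contains $\{\bar b_\sharp\le2^{17}t_*\}$. The candidate therefore fits the second group with tolerance $3\delta$, and it is retained. $\square$

### A.5. Proof of Theorem 2.1

**Part (i).** Condition on a selection for which Lemma 2.2(i) holds. Replacing $F$ by $F_\sharp$ multiplies each $U_B$ by a fixed number in $[1/2,2]$. We absorb these factors into $g_B$ and $\gamma_B$, which changes only constants.

Under $H_0$, Lemma 2.1 gives $\mathrm E|U_B|^2\le Ct$ and $\mathrm E(V^{(1)\prime}V^{(2)})^2=\|\Gamma\|_F^2\le Cmt^2$. The conditional rejection probability is therefore at most
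$$m\{C/(A^2m^{1/4})\}^4+C/A^4.$$
This is below $\alpha/2$ for large $A$. Taking $\varepsilon$ small gives level $\alpha$.

Under the alternative, let $t_*$ be the power of two in $[N_0,2N_0)$. By Proposition 2.1 and the assumption on $M$, Lemma 2.2(ii) applies. On its event, $I(t)\ge1$ and $tm^{1/4}\le\varepsilon n$. Hence, by Lemma A.1(iii),
$$\sqrt t\le C\varepsilon m^{-1/4}\|\gamma\|,\qquad t/n\le\varepsilon m^{-1/4}.$$

Suppose first that $g^*=\max_B|g_B|\ge m^{-1/8}\|\gamma\|$. At a maximizing $B$, Lemma 2.1 gives $\mathrm E|U_B-g_B|^2\le C\varepsilon g^{*2}$.

Otherwise, using $m\le Ct$,
$$\Bigl(\sum_Bv_B^2\Bigr)^{1/2}\le\sqrt m\,t+\sqrt t\,\|\gamma\|+\sqrt m\,g^*+\frac tn\sqrt m\,g^{*2}\le C\varepsilon\|\gamma\|^2 .$$
Thus $\|\Gamma\|_F\le C\varepsilon\|\gamma\|^2$, and $\mathrm E(V^{(1)\prime}V^{(2)}-\|\gamma\|^2)^2\le C\varepsilon\|\gamma\|^4$.

In both cases $T\ge m^{-1/4}\|\gamma\|/2\ge c\sqrt t/\varepsilon$ with probability at least $1-C\varepsilon$. This proves (i) for small $\varepsilon$.

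**Part (ii).** We first construct $d(t)$ disjoint nonempty index sets $J$ such that, with $s_J^2=\sum_{k\in J}\lambda_k^2$,
$$|\lambda_j-\lambda_k|+\eta_j(Ct)\le Cs_J/\sqrt t\qquad(j,k\in J). \tag{A.12}$$

Take one of the $d(t)$ disjoint intervals $[\lambda-\eta,\lambda+\eta]$. Let $\nu=\sum_k\lambda_k^2\delta_{\lambda_k}$, and write $\nu(x,r)=\nu[x-r,x+r]$. Then $\nu(\lambda,\eta)\le2t\eta^2$. Let $\ell$ be the largest of $\eta/4,\eta/16,\dots$ with $\nu(\lambda,4\ell)\le64\nu(\lambda,\ell)$. It exists because $\nu$ has an atom at $\lambda$.

At the larger scales the masses decrease by factors greater than 64. Therefore $\nu_0:=\nu(\lambda,4\ell)\le32t\ell^2$. For the same reason, the eigenvalues farther than $4\ell$ from $\lambda$ contribute at most $Ct$ to $b(x+ir)$ when $|x-\lambda|\le2\ell$. Delete them from $\nu$.

By the Hardy–Littlewood maximal inequality, there are $x_-\in[\lambda-2\ell,\lambda-\ell]$ and $x_+\in[\lambda+\ell,\lambda+2\ell]$ with $\nu(x_\pm,r)\le C\nu_0r/\ell$ for all $r$. Put
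$$\psi(r)=\max_{x\in[x_-,x_+]}\nu\bigl([x-r,x+r]\cap[x_-,x_+]\bigr).$$
A covering argument gives $\psi(hr)\le Ch\psi(r)$ for $h\ge1$, and $\psi(r)\ge c\nu_0r/\ell$ for $r\le\ell$.

Let $r$ be the largest number in $(0,\ell]$ with $\psi(r)\ge tr^2$. Then $\psi(r)\le32tr^2$. Let $x$ attain $\psi(r)$, and let $J$ index the eigenvalues counted there. For $h\ge1$,
$$\nu(x,hr)\le\psi(hr)+\nu(x_-,hr)+\nu(x_+,hr)\le Chtr^2 .$$
Summing over dyadic $h$ gives $b(x+ir)\le Ct$. Since $s_J^2\ge tr^2$, Lemma A.1(i) yields (A.12).

With known $\Sigma$, the vector $\sqrt M\Sigma^{-1/2}\bar x\sim\mathcal N_p(\vartheta,I)$ is sufficient, where $\vartheta=\sqrt M\Sigma^{-1/2}\mu$. To *activate $J$ with strength $a$*, put $\vartheta_k=\pm(a\lambda_k/s_J)^{1/2}$ for $k\in J$, with independent uniform signs. Then $\sum_J\vartheta_k^4=a^2$ and $\sum_J\mu_k^2=as_J/M$. By (A.12), each active set contributes at least $c(at/M)^2$ to $I(Ct)$.

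Let $h=\lfloor\sqrt{d(t)}\rfloor$. Form $h$ disjoint blocks of $h$ sets each, and activate one uniformly chosen set in each block. All other coordinates of $\vartheta$ are zero. The likelihood ratio of this mixture has second moment
$$\mathrm Ee^{\vartheta'\tilde\vartheta}\le\Bigl(1+\frac{e^{a^2/2}-1}h\Bigr)^h\le\exp(e^{a^2/2}-1),$$
where $\tilde\vartheta$ is an independent copy of $\vartheta$. For a small $a=a(\alpha,\beta)$, every test of size at most $\alpha$ therefore has average power less than $\beta$.

If $M\le cat\,d(t)^{1/4}$, every alternative in the mixture has $I(Ct)\ge1$. By Proposition 2.1, it has $N^*\le C_1t$. Taking $t=N/C_1$ proves (ii). $\square$

### A.6. Proof of Theorem 2.2

**Upper bound.** Under normality, orthonormal contrasts of the residuals supply $M-1$ independent $\mathcal N_p(0,\Sigma)$ vectors, independent of $\bar x$. Use them as the null vectors, and run the selection with $a=1/2$. If nothing is returned, accept $H_0$.

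With one further contrast $y_0$, put $y_{1,2}=(\sqrt M\bar x\pm y_0)/\sqrt2$. These vectors are independent, with mean $\theta=\sqrt{M/2}\,\mu$. The proof of Lemma 2.1 applies to any $\theta$, and the lower bound on $\|\gamma\|$ only improves.

Let the $\sigma_B$ be independent, with independent standard normal real and imaginary parts. Reject $H_0$ if
$$\Bigl|\operatorname{Re}\sum_B\sigma_BU_B\Bigr|>A\sqrt{mt}.$$
The real part equals $y_1'Qy_2=(M\bar x'Q\bar x-y_0'Qy_0)/2$ for a symmetric $Q=Q(\mathcal R)$. So this is an averaging test.

Given $U$, the real part has law $\mathcal N(0,\|U\|^2)$. Condition on the selection as in A.5. Under $H_0$ we have $\mathrm E\|U\|^2\le Cmt$, which gives the level.

Under the alternative, $\sqrt{mt}\le C\varepsilon\|\gamma\|\le C\varepsilon\|g\|$, where $g=(g_B)$. Lemma 2.1 gives
$$\mathrm E\|U-g\|^2\le C\bigl(mt+\sqrt{mt}\,\|g\|+\varepsilon\|g\|^2\bigr)\le C\varepsilon\|g\|^2 .$$
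Hence $\|U\|\ge c\sqrt{mt}/\varepsilon$ with probability at least $1-C\varepsilon$, and the power is at least $\beta$ for small $\varepsilon$.

**Lower bound.** Activate one set, chosen uniformly among the $d=d(t)$ sets in (A.12), with strength $a=a_0\sqrt d$, where $a_0\le1$. Then $I(Ct)\ge1$ if $M\le ca_0t\sqrt d$.

The law of $\mathcal R$ does not depend on $\mu$. Given $\mathcal R$, write the quadratic form in whitened coordinates as $(\zeta+\vartheta)'Q(\zeta+\vartheta)$, with $\zeta$ standard normal. Averaging over the prior and over $\zeta$,
$$\mathrm E(\vartheta'Q\vartheta+2\vartheta'Q\zeta)^2\le\frac{2a^2+4a}d\,\|Q\|_F^2\le3a_0\operatorname{Var}(\zeta'Q\zeta).$$
By Markov's inequality and Lemma A.2, the average total variation distance from the null law tends to zero with $a_0$, uniformly in $Q$. For small $a_0$ the average power is thus less than $\beta$. Take $t=N/C_1$ as before. $\square$

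### A.7. Proof of Proposition 3.1

**(i)** We may assume $p\ge2$. The eigenvalues are $(1-\varrho^2)/(1-2\varrho\cos\varphi_k+\varrho^2)$, with $(k-1)\pi/(p+1)<\varphi_k<k\pi/(p+1)$ (Grenander and Szegő, 1958, Section 5.3). They are bounded above and away from zero, and their gaps are at most $C/p$. By interlacing, their range has length at least $2\varrho$.

It follows that $b(\lambda_j+i\eta)\ge cp/\eta$ for $\eta\le1$. Thus $\eta_j(t)\ge c\min(1,p/t)$, which with $d(t)\le p$ gives the upper bound.

By the maximal inequality, at least half of the points $x$ in the range, in Lebesgue measure, have at most $Cpr$ eigenvalues within distance $r$, for every $r$. The eigenvalue nearest to such an $x$ satisfies $b(\lambda_j+i\eta)\le Cp/\eta$ for $\eta\ge1/p$. Hence $\eta_j(t)\le C\max(1/p,p/t)$. A packing argument gives the lower bound.

**(ii)** Normalize the smallest eigenvalue to be 1. We have $\eta_j\ge\lambda_j/\sqrt t$ and $t\ge p/(\lambda_j^2+\eta_j^2)$.

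By the second inequality, all intervals with $\lambda_j\le\sqrt{p/t}/2$ contain zero. By the first, consecutive centres of disjoint intervals have ratio at least $1+t^{-1/2}$. Together with $d(t)\le\min(p,2t+1)$, this gives the upper bound.

For the lower bound, let $w=C_1/\sqrt t\le1$ and $\ell=\max(3/2,6\sqrt{p/t})$. Put
$$k=\lfloor c\min\{p,t,\sqrt t\log_+(\kappa/\ell)\}\rfloor .$$
Take the eigenvalues $\ell(1+w)^j$ for $0\le j<k$, and set all the others equal to 1. At each of the first $k$ eigenvalues,
$$b(\lambda_j+iw\lambda_j/4)\le t/4+C(k+w^{-2})\le t,$$
provided that $C_1$ is large and then $c$ is small. The intervals $\lambda_j(1\pm w/4)$ are disjoint, so $d(t)\ge\max(1,k)$. $\square$

## References

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S. and Suresh, A. T. (2012). Competitive classification and closeness testing. *Proc. COLT*.

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* **34**.

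Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* **6**.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**.

Bordenave, C., Chafaï, D. and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* **182**.

Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *J. Amer. Statist. Assoc.* **106**.

Dempster, A. P. (1958). A high dimensional two sample significance test. *Ann. Math. Statist.* **29**.

Dempster, A. P. (1960). A significance test for the separation of two highly multivariate small samples. *Biometrics* **16**.

Erdős, L., Schlein, B. and Yau, H.-T. (2009). Local semicircle law and complete delocalization for Wigner random matrices. *Comm. Math. Phys.* **287**.

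Feng, L., Zhou, L. and Wang, X. (2026). Elliptical regularized Hotelling testing for high dimensional data. arXiv:2606.25942.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Hyodo, M. and Nishiyama, T. (2014). A one-sample location test based on weighted averaging of two test statistics in high-dimensional data. arXiv:1405.2370.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* **151**.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Ann. Statist.* **48**.

Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

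Lopes, M., Jacob, L. and Wainwright, M. J. (2011). A more powerful two-sample test in high dimensions using random projection. *Adv. Neural Inf. Process. Syst.* **24**.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2022). Finite free convolutions of polynomials. *Probab. Theory Related Fields* **182**.

Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.* **123**.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54**.

Srivastava, M. S. and Du, M. (2008). A test for the mean vector with fewer observations than the dimension. *J. Multivariate Anal.* **99**.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* **46**.

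Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* **47**.
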